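\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Mirror Descent Can Circulate in Average Ensemble Models\\ Unless Its Potential Is Quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic mirror descent (SMD) on an average of $n$ units is known to follow, for $O(n)$ updates, a gradient flow in the Hessian metric of the mirror potential. We determine how far this description extends. For the squared loss, finitely many inputs, label noise of constant variance and a nondegenerate tangent kernel, it remains valid for $o(n^2)$ updates. At order $n^2$ it is replaced by a second, explicit partial differential equation. For quadratic potentials the second equation is again a gradient flow. Our main result is that no other smooth potential has this property when the units have at least two parameters. For every non-quadratic potential we construct data on which a two-layer network with error function activation moves periodically: every neuron travels around a closed curve, the risk stays minimal, and the prediction at almost every input oscillates. For general smooth units we construct such cycles that attract an open set of initial distributions. Thus label noise gives SMD no implicit regularizer in general. The obstruction is the third derivative of the potential, and averaging the mirror step with a natural gradient step removes it.
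\end{abstract}

\section{Introduction}\label{sec:intro}

An overparameterized model trained on noisy labels does not come to rest when its risk stops decreasing. Many parameter values fit the data equally well, and the noise moves the iterates slowly among them. This motion decides what a long run predicts on new inputs. For stochastic gradient descent (SGD) with small steps and label noise of constant variance, it is a gradient flow of the trace of the Hessian of the risk, which therefore acts as an implicit regularizer \cite{BGVV,DML,LWA}.

One may expect stochastic mirror descent (SMD) to do the same in the geometry of its potential. The work of Kargin, Salehi and Hassibi \cite{KSH} supports this expectation. They consider \emph{average ensemble models}, whose output is the mean of $n$ units, trained with step size of order $1/n$. Over a number of updates proportional to $n$, the distribution of the parameters follows a partial differential equation (PDE). The potential enters only through its Hessian, and the PDE is that of SGD written on the corresponding Riemannian manifold.

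In this paper we ask how long that PDE remains valid, and whether the Riemannian analogy with SGD survives afterwards.

\subsection{Contributions and Prior Work}

We work with finitely many inputs, the squared loss and label noise of constant variance. Under a nondegeneracy condition, we show that the PDE of \cite{KSH} holds for $o(n^2)$ updates, and we identify the PDE that replaces it at order $n^2$ (Theorem~\ref{thm:limit}). We then show that for \emph{every} non-quadratic potential the second PDE has periodic solutions, already for the error function network simulated in \cite{KSH} (Theorem~\ref{thm:erf}). Hence the horizon $o(n^2)$ is sharp, and beyond it the dynamics need not descend any functional. For general smooth units the cycles can be attracting (Theorem~\ref{thm:stable}). Finally, among the convex combinations of a mirror step and a natural gradient step, exactly the midpoint restores the gradient structure (Theorem~\ref{thm:riem}).

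The standard quantitative mean-field bounds for SGD grow exponentially in time, so they cover $O(n\log n)$ updates at this step size \cite{MMM}. Bounds that are uniform in time are known for deterministic gradient dynamics with rapidly decaying loss \cite{CRBV,GB}, and for regularized SGD \cite{GNS}. The first stage of our proof uses the integrability of the residual in time, as \cite{CRBV,GB} do.

For a fixed number of parameters, slow motion along a manifold of minimizers is described by Katzenberger's theorem \cite{Kat}. Li, Wang and Arora \cite{LWA} brought it to SGD, and theirs is the work closest to ours. Other forms of noise are treated in \cite{SSP}, and adaptive methods in \cite{LWL}. Theorem~\ref{thm:limit} is a result of this type in which the width grows as the step size shrinks. Its proof uses the perturbed test function method \cite{Kus}, and for SGD its drift is that of \cite{LWA}. Cycling examples for SGD appear in \cite[App.~F.2]{DML} and \cite[App.~C.4]{LWA}. They need a noise covariance that is not proportional to the Hessian of the risk. We use the noise for which SGD provably cannot cycle, so our cycles are caused by the potential. To our knowledge, the potentials for which label noise yields an implicit regularizer had not been characterized.

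\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\ip{\rho}{f}=\int f\,d\rho$, also for vector and matrix valued $f$. The Euclidean norm is $|\cdot|$, the standard basis vectors are $e_a$, and $DF[V]$ is the derivative of $F$ in the direction $V$. The vector $\nabla^3\psi[v,v]$ has entries $\sum_{i,j}\partial_{ijk}\psi\,v_iv_j$. Two measures are within $\mathcal W_\infty$ distance $\epsilon$ if they have a coupling that moves no point by more than $\epsilon$. Positive constants $c,C$ may change from line to line and never depend on $n$.

\subsection{Problem Setup}

Given a unit $\sigma(x,\theta)$ with parameter $\theta\in\R^d$, the ensemble with parameter distribution $\rho$ predicts
\[
h(x;\rho)=\ip{\rho}{\sigma(x,\cdot)}.
\]
A network of width $n$ corresponds to $\hat\rho=\frac1n\sum_i\delta_{\theta_i}$. Each training sample is drawn afresh. Its input is $x_a$ with probability $p_a>0$, where $1\le a\le m$, and its label is $y_a+\xi$, where $\xi$ is noise. We use the squared loss. Put
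\[
f_a(\theta)=\sigma(x_a,\theta),\qquad r(\rho)=\ip{\rho}{f}-y\in\R^m,\qquad P=\diag(p_a),
\]
and let $J(\theta)$ be the $m\times d$ Jacobian of $f=(f_a)$. The excess risk is $\frac12|r|_P^2$, where $|r|_P^2=r^TPr$.

\subsubsection{Stochastic Mirror Descent Updates}

Let $\psi$ be the mirror potential and let $\eta=\tau/n$, with $\tau>0$ fixed. If the sample at step $k$ is $(x_a,y_a+\xi)$, every unit is updated by
\begin{equation}\label{eq:smd}
\nabla\psi(\theta_i^{k+1})=\nabla\psi(\theta_i^k)+\zeta\,\nabla f_a(\theta_i^k),\qquad \zeta=\eta\big(\xi-r_a(\hat\rho^k)\big).
\end{equation}
This is the iteration analyzed in \cite{KSH}. Quadratic potentials give SGD with a constant preconditioner.

\section{Main Result}\label{sec:result}

Section~\ref{sec:clocks} recalls the known limit and Section~\ref{sec:pde} introduces the second one. Section~\ref{sec:conv} states the convergence theorem, and Section~\ref{sec:periodic} states the results on periodic motion. The following conditions are in force throughout.

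\begin{assump}\mbox{}
\begin{itemize}
\item[(i)] The noise $\xi$ is bounded and independent of the input, with mean $0$ and variance $s^2>0$.
\item[(ii)] The potential $\psi$ is convex and differentiable, and $\nabla\psi$ is a bijection of $\R^d$. On an open set $U$ it is $C^\infty$, with positive definite Hessian $H$. We put $A=H^{-1}$.
\item[(iii)] Each $f_a$ is $C^\infty$. The $\theta_i^0$ are i.i.d.\ with law $\rho_0$, independently of the data.
\end{itemize}
\end{assump}

We call $\psi$ \emph{non-quadratic} if $\nabla^3\psi$ does not vanish identically on $U$. Allowing $U\ne\R^d$ lets us include $\|\cdot\|_q^2$ for $1<q<\infty$, with $U$ an open orthant. For $d\ge2$ and $q\neq2$ these potentials are non-quadratic. The case $q=1.5$ is the one simulated in \cite{KSH}.

\subsection{Two Continuous Time Scales}\label{sec:clocks}

We attach to step $k$ a fast time and a slow time,
\[
t_k=\eta k,\qquad u_k=\tfrac12s^2\eta^2k .
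\]
On the fast scale, the limit found in \cite{KSH} is
\begin{equation}\label{eq:fast}
\partial_t\rho_t=-\nabla\cdot\big(\rho_tA\,v(\cdot,\rho_t)\big),\qquad v(\theta,\rho)=-J(\theta)^TPr(\rho).
\end{equation}
Let $\Phi_t(\theta)$ be its characteristic starting at $\theta$, so that $\rho_t$ is the image of $\rho_0$ under $\Phi_t$. The residual satisfies
\begin{equation}\label{eq:res}
\tfrac{d}{dt}r(\rho_t)=-K(\rho_t)P\,r(\rho_t),\qquad K(\rho):=\ip{\rho}{JAJ^T}.
\end{equation}
The matrix $K$ is the tangent kernel. If it stays uniformly positive definite and $AJ^T$ stays bounded, then $r(\rho_t)\to0$ and $\Phi_t\to\Phi_\infty$ exponentially fast.

\subsection{A Second Partial Differential Equation}\label{sec:pde}

Define
\begin{equation}\label{eq:alpha}
\alpha(\theta)=\sum_ap_a\,\nabla^2f_a(\theta)\,A(\theta)\,\nabla f_a(\theta),\qquad
\lambda(\pi)=K(\pi)^{-1}\ip{\pi}{JA\alpha}.
\end{equation}
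The equation on the slow scale is
\begin{equation}\label{eq:slow}
\partial_u\pi_u=-\nabla\cdot\big(\pi_uA\,w(\cdot,\pi_u)\big),\qquad w(\theta,\pi)=J(\theta)^T\lambda(\pi)-\alpha(\theta).
\end{equation}
The multiplier $\lambda(\pi)$ is the unique vector for which $\ip{\pi}{JAw}=0$, that is, for which the outputs on the training inputs do not change. We consider solutions carried by characteristics: $\pi_u$ is the image of $\rho_0$ under $\Psi_u$, where $\Psi_0=\Phi_\infty$ and $\partial_u\Psi_u=A(\Psi_u)\,w(\Psi_u,\pi_u)$.

\begin{definition}\label{def:reg}
The law $\rho_0$ is \emph{regular up to time $T$} if $\Phi_t$ and $\Psi_u$ exist on its support for $t\ge0$ and $0\le u\le T$, and for some $c>0$:
\begin{itemize}
\item[(a)] $K(\rho_t)\succeq cI$ and $K(\pi_u)\succeq cI$ at all these times;
\item[(b)] the $c$-neighborhood of these characteristics lies in $U$, and on it $f$, $H$, $A$ and each of their derivatives are bounded.
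\end{itemize}
\end{definition}

\begin{remark}\label{rem:reg}
Suppose that $\rho_0$ has compact support in $U$, that $K(\rho_0)\succ0$, and that $r(\rho_0)$ is small enough. By \eqref{eq:res} and a continuity argument, $K(\rho_t)$ stays uniformly positive definite and $\Phi_t$ moves every point by $O(|r(\rho_0)|)$. The equation for $\Psi_u$ is locally Lipschitz in the supremum norm. It has a unique solution for as long as the characteristics stay in a compact subset of $U$ and $K$ stays uniformly positive definite.
\end{remark}

\subsection{Converging Distribution}\label{sec:conv}

\begin{theorem}[The limit up to $n^2$ updates]\label{thm:limit}
Let $\rho_0$ be regular up to time $T>0$, and let $\epsilon>0$. With probability tending to $1$ as $n\to\infty$, for all $i\le n$ and all $k$ with $u_k\le T$,
\[
\big|\theta_i^k-\Phi_{t_k}(\theta_i^0)-\Psi_{u_k}(\theta_i^0)+\Psi_0(\theta_i^0)\big|\le n^{-1/2+\epsilon}.
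\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. In particular, \eqref{eq:fast} describes every unit with error $O(n^{-1/2+\epsilon}+k/n^2)$, so it is valid for $o(n^2)$ updates. If instead $u_k\to u\in(0,T)$, then $\hat\rho^k$ converges weakly to $\pi_u$, in probability.

\subsection{Periodic Motion}\label{sec:periodic}

By an \emph{implicit regularizer} we mean a real functional of $\pi$ that is nonincreasing along solutions of \eqref{eq:slow}, and nonconstant along every nonconstant solution. It may depend on the potential, the unit, the data and the initialization, and it need not be continuous. One nonconstant periodic solution excludes all such functionals.

\begin{theorem}[Every non-quadratic potential can circulate]\label{thm:erf}
Let $d\ge2$, let $\psi$ be non-quadratic, and let $\sigma(x,\theta)=\erf(\theta^Tx)$. There are data $(x_a,p_a,y_a)_{a\le m}$, an embedded closed $C^1$ curve $\Theta:\R/\mathbb Z\to U$, a speed $\Omega>0$ and an integer $N$ such that
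\[
\pi_u=\frac1N\sum_{j=1}^N\delta_{\Theta(\Omega u+j/N)}
\]
solves \eqref{eq:slow}, with the $N$ moving atoms as its characteristics. Moreover $r(\pi_u)=0$ for all $u$, and $\rho_0=\pi_0$ is regular up to every time. For Lebesgue almost every $x$, the prediction $h(x;\pi_u)$ is a nonconstant periodic function of $u$.
\end{theorem}

Here the solution of \eqref{eq:fast} is constant, while $\pi_u$ is constant on no interval. So the horizon $o(n^2)$ cannot be replaced by $cn^2$ for any $c>0$. The oscillation of the predictions in this example may be small, and we do not claim that it is stable. With a general smooth unit it can be both large and stable.

\begin{theorem}[Attracting cycles]\label{thm:stable}
Let $d\ge2$, let $\psi$ be non-quadratic, and let $0<\epsilon<1$. There are a smooth compactly supported unit $\sigma$, data, a test input $x_*$ with $0\le\sigma(x_*,\cdot)\le1$, and a law $\rho^\sharp$ with the following property. Every $\rho_0$ close enough to $\rho^\sharp$ in $\mathcal W_\infty$ is regular up to every time. A part of $\pi_u$ of mass $1-\epsilon$ contracts exponentially fast to a point that approaches a periodic orbit, and
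\[
\liminf_{u\to\infty}h(x_*;\pi_u)=0,\qquad \limsup_{u\to\infty}h(x_*;\pi_u)=1-\epsilon .
\]
\end{theorem}

Both theorems are proved in Section~\ref{sec:examples}. By Theorem~\ref{thm:limit}, a sufficiently wide network follows these cycles for any prescribed number of turns.

\section{Riemannian Formulation}\label{sec:riem}

We now locate the part of \eqref{eq:slow} that the Riemannian picture misses. Put
\[
S=\sum_ap_a\nabla f_a^TA\nabla f_a,\qquad \chi=\sum_ap_a\nabla^3\psi[A\nabla f_a,A\nabla f_a].
\]
When $r=0$, the quantity $\ip{\hat\rho}{S}$ is proportional to the trace of the Hessian of the risk in the metric $H$. It is the regularizer that the analogy with SGD predicts. Since $\partial_kA=-A(\partial_kH)A$, we have
\begin{equation}\label{eq:split}
\alpha=\tfrac12\nabla S+\tfrac12\chi .
\end{equation}

Mirror descent and natural gradient descent discretize the same Riemannian flow \cite{GWS}. For $\kappa\in[0,1]$ consider their combination
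\begin{equation}\label{eq:kappa}
\theta_i^{k+1}=(1-\kappa)\,\theta_i^{\rm SMD}+\kappa\big(\theta_i^k+\zeta A(\theta_i^k)\nabla f_a(\theta_i^k)\big),
\end{equation}
where $\theta_i^{\rm SMD}$ is the result of the step \eqref{eq:smd}.

\begin{theorem}\label{thm:riem}
Theorem~\ref{thm:limit} holds for \eqref{eq:kappa}, with the same fast equation and with $\alpha$ replaced by
\[
\alpha_\kappa=\alpha-\kappa\chi=\tfrac12\nabla S+(\tfrac12-\kappa)\chi .
\]
For $d\ge2$ the following statements about the resulting slow equation are equivalent.
\begin{itemize}
\item[(a)] Either $\kappa=\frac12$, or $\nabla^3\psi=0$ on $U$.
\item[(b)] For all units and data, regular solutions satisfy $\frac{d}{du}\frac12\ip{\pi_u}{S}=-\ip{\pi_u}{w^TAw}$.
\item[(c)] For the unit $\erf(\theta^Tx)$ and all data, every regular periodic solution is constant.
\end{itemize}
\end{theorem}

The two steps in \eqref{eq:kappa} follow straight lines in the coordinates $\nabla\psi(\theta)$ and $\theta$. These are the geodesics of two flat connections whose average is the Levi-Civita connection of $H$ \cite{AN}. The fast equation depends only on the metric, whereas the slow one also depends on the connection.

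\begin{proof}
The first assertion is proved in Section~\ref{sec:proof}. Under (a), we have $\frac12\nabla S=\alpha_\kappa=J^T\lambda-w$. Since $\ip{\pi_u}{JAw}=0$,
\[
\tfrac{d}{du}\tfrac12\ip{\pi_u}{S}=\ip{\pi_u}{(J^T\lambda-w)^TAw}=-\ip{\pi_u}{w^TAw},
\]
which is (b). Integrating over a period gives (c). Suppose that (a) fails. By \eqref{eq:split}, the circulation of $\alpha_\kappa$ around any loop is $1-2\kappa$ times that of $\alpha$. The proof of Theorem~\ref{thm:erf} uses only that $\alpha$ is a $p$-weighted sum of fields depending smoothly on one input each, and that one such field has nonzero circulation. It therefore applies to $\alpha_\kappa$, and (c) fails.
\end{proof}

The restriction $d\ge2$ is necessary. For $d=1$ the field $\alpha$ is a gradient, and the same computation gives a regularizer.

\section{Construction of the Examples}\label{sec:examples}

We call a periodic orbit \emph{stable} if its $d-1$ nontrivial Floquet multipliers lie in the open unit disc. Stable orbits persist under $C^1$-small changes of the vector field, and $C^k$-small changes move them little in $C^k$. For a smooth embedded closed curve $\gamma$, let $D_\gamma$ be a smooth function equal to the squared Euclidean distance from $\gamma$ near $\gamma$.

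\begin{lemma}\label{lem:curve}\mbox{}
\begin{itemize}
\item[(i)] If $\beta$ is a smooth field along $\gamma$ with $\oint\beta^T\gamma'\,dz=0$, then $\beta=\nabla V$ along $\gamma$ for some smooth $V$.
\item[(ii)] Let $X$ be a smooth field that is nonzero and tangent along $\gamma$, and let $\tilde A$ be smooth and positive definite. For large $M$, the curve $\gamma$ is a stable orbit of $X-M\tilde A\nabla D_\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\gamma(z)$ be the point of the curve nearest to $\theta$. For (i), cut off the function $\int_0^z\beta^T\gamma'+\beta(z)^T(\theta-\gamma(z))$. For (ii), note that $\nabla D_\gamma=2(\theta-\gamma(z))$ is orthogonal to $X(\gamma(z))$. Near the curve, therefore, $X^T\nabla D_\gamma\le CD_\gamma$ and $\nabla D_\gamma^T\tilde A\nabla D_\gamma\ge cD_\gamma$. For large $M$ the function $D_\gamma$ decays exponentially along the flow.
\end{proof}

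\subsection{Error Function Networks: Proof of Theorem~\ref{thm:erf}}

The plan is to choose the multiplier so that $J^T\lambda$ cancels the gradient part of $\alpha$ along a loop and leaves its circulation. We must then show that the kernel is nondegenerate, and that the ensemble itself produces this multiplier.

\paragraph{Step 1: a loop with nonzero circulation.}
The contribution of one input $x$ to \eqref{eq:alpha} is
\[
\alpha_x(\theta)=\erf'(\theta^Tx)\erf''(\theta^Tx)\,(x^TA(\theta)x)\,x .
\]
Its curl is nonzero wherever $\theta^Tx\neq0$ and $\nabla_\theta(x^TAx)$ is not parallel to $x$. With $v=Ax$, that gradient equals $-\nabla^3\psi[v,v]$.

Choose $\theta_*\in U\setminus\{0\}$ with $\nabla^3\psi(\theta_*)\ne0$. Suppose that at $\theta_*$ the vector $\nabla^3\psi[v,v]$ were parallel to $Hv$ for every $v$. Every point of the connected ellipsoid $v^THv=1$ would then be critical for the cubic form $v^T\nabla^3\psi[v,v]$. The form would be constant there, hence zero because it is odd. This contradicts the choice of $\theta_*$. So the non-parallel condition holds for a nonempty open set of $x$, and we fix such an $x$ with $\theta_*^Tx\neq0$.

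Let $B\subset U\setminus\{0\}$ be a closed ball centered at $\theta_*$. By Stokes' theorem, $\alpha_x$ has nonzero circulation around some small circle $\gamma$ inside $B$. After a $C^1$-small modification, we may also assume that
\[
\gamma(z)=\gamma(0)+z\gamma'(0)+(z^3,z^9,\dots,z^{3^d})
\]
near $z=0$. There the products $\gamma_i\gamma_j$, $i\le j$, are polynomials of distinct positive degrees. Consequently,
\begin{equation}\label{eq:generic}
\text{for every symmetric $Q\neq0$, the Taylor series of $\gamma^TQ\gamma$ at $0$ is not constant.}
\end{equation}
This property does not depend on the parametrization. It says that finitely many derivatives of $\gamma\gamma^T$ at $0$, of positive order, span the symmetric matrices. It is therefore open in $C^k$ for some $k\ge1$.

\paragraph{Step 2: a stable orbit for a fixed multiplier.}
Parametrize $\gamma$ so that $\gamma'^TH\gamma'=1$, and orient it so that the circulation is negative. For a suitable $c>0$, the field $\alpha_x+cH\gamma'$ has zero circulation. By Lemma~\ref{lem:curve}(i) it equals $\nabla V_1$ along $\gamma$, so $A(\nabla V_1-\alpha_x)=c\gamma'$ there. By Lemma~\ref{lem:curve}(ii), $\gamma$ is a stable orbit of $A(\nabla V-\alpha_x)$, where $V=V_1-MD_\gamma$.

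The functions $\erf(\theta^T\tilde x)$, $\tilde x\in\R^d$, span a dense subspace of $C^{k+1}(B)$. Indeed, all odd Taylor coefficients of $\erf$ are nonzero, so differentiating in $\tilde x$ at $0$ puts every odd polynomial in the closed span. Since $B\cap(-B)=\emptyset$, every smooth function on $B$ has a smooth odd extension, which odd polynomials approximate.

Take $x_1=x$. Choose $x_2,\dots,x_m$ and $\lambda^*\in\R^m$ so that $\sum_a\lambda_a^*f_a$ is close to $V$ in $C^{k+1}(B)$. Move the inputs slightly so that the matrices $x_ax_a^T$ are linearly independent over $\mathbb Q$. Finally, take $p_1$ close to $1$. The field
\[
X=A(J^T\lambda^*-\alpha)
\]
is then $C^k$-close to $A(\nabla V-\alpha_x)$. It has an embedded stable orbit $\Gamma:\R/\mathbb Z\to\operatorname{int}B$ that satisfies \eqref{eq:generic}. We write its equation as $\Omega_0\Gamma'=X(\Gamma)$, with $\Omega_0>0$.

\paragraph{Step 3: the kernel is nondegenerate.}
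We use the following theorem of Ax \cite{Ax}. \emph{If $q_1,\dots,q_l\in\mathbb C[[z]]$ have no constant terms and are linearly independent over $\mathbb Q$, then $\mathbb C(q_1,\dots,q_l,e^{q_1},\dots,e^{q_l})$ has transcendence degree at least $l+1$ over $\mathbb C$.}

We claim that $\int_0^1(JAJ^T)(\Gamma(z))\,dz\succ0$. Otherwise there are a nonempty set $I$ and nonzero numbers $c_a$ with
\begin{equation}\label{eq:relation}
\sum_{a\in I}c_a\,e^{-(x_a^T\Gamma(z))^2}x_a=0\qquad\text{for all }z .
\end{equation}
For $a\in I$, let $q_a$ be the Taylor series at $0$ of $(x_a^T\Gamma(0))^2-(x_a^T\Gamma(z))^2$. By \eqref{eq:generic} and the choice of the inputs, these series are linearly independent over $\mathbb Q$.

Let $d'$ be the dimension of the span of $\{x_a:a\in I\}$. All the $q_a$ are polynomials in $d'$ fixed series. Also, \eqref{eq:relation} gives $d'$ independent linear relations among the $e^{q_a}$, so all of them are linear combinations of $|I|-d'$ of them. The transcendence degree is thus at most $|I|$. This contradicts Ax's theorem and proves the claim.

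\paragraph{Step 4: a self-consistent multiplier.}
We look for $N$ atoms that follow one curve with equal delays, an ansatz familiar from oscillator arrays \cite{AGM}. For a small continuous $\nu:\R/\mathbb Z\to\R^m$, consider the periodic problem
\begin{equation}\label{eq:forced}
\Omega\,\Theta'=X(\Theta)+(AJ^T)(\Theta)\,\nu,\qquad \int_0^1(\Theta-\Gamma)^T\Gamma'\,dz=0 .
\end{equation}
At $(\Gamma,\Omega_0)$ and $\nu=0$, its linearization in $(\Theta,\Omega)\in C^1\times\R$ is invertible, because the Floquet multiplier $1$ is algebraically simple. The implicit function theorem gives a solution $(\Theta_\nu,\Omega_\nu)$ that depends continuously on $\nu$ and equals $(\Gamma,\Omega_0)$ at $\nu=0$.

Let $\mathcal K$ be the set of loops $\Theta$ such that $\Theta-\Gamma$ is $1$-Lipschitz and bounded by $\epsilon_0$. It is convex, and compact in $C^0$. For $\Theta\in\mathcal K$ put
\[
\pi[z]=\frac1N\sum_{j=1}^N\delta_{\Theta(z+j/N)},\qquad l(z)=\ip{\pi[z]}{JX},\qquad \bar l=\int_0^1l(z)\,dz .
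\]
Averages under $\pi[z]$ are Riemann sums of Lipschitz functions. By Step 3, for small $\epsilon_0$ and large $N$ we have $K(\pi[z])\succeq cI$ and $l(z)-\bar l=O(1/N)$, uniformly in $z$ and $\Theta$. Hence
\[
\nu[\Theta](z):=K(\pi[z])^{-1}\big(\bar l-l(z)\big)=O(1/N).
\]
For large $N$, the map $\Theta\mapsto\Theta_{\nu[\Theta]}$ therefore sends $\mathcal K$ continuously into itself. Schauder's theorem gives a fixed point $\Theta$. It is $C^1$-close to $\Gamma$, so it is embedded, and its speed $\Omega$ is positive.

The function $\nu=\nu[\Theta]$ has period $1/N$, so all atoms of $\pi[z]$ feel the same multiplier $\lambda^*+\nu(z)$. By \eqref{eq:forced},
\[
\Omega\,\tfrac{d}{dz}\ip{\pi[z]}{f}=l(z)+K(\pi[z])\nu(z)=\bar l .
\]
A periodic function with constant derivative is constant. Thus $\bar l=0$, and the characterization of the multiplier after \eqref{eq:slow} gives $\lambda^*+\nu(z)=\lambda(\pi[z])$. So $\pi_u=\pi[\Omega u]$ solves \eqref{eq:slow}. Set $y=\ip{\pi_0}{f}$. Then $r(\pi_u)=0$, the solution of \eqref{eq:fast} from $\pi_0$ is constant, and $\pi_0$ is regular up to every time.

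Finally, choose $u$ with $\pi_u\ne\pi_0$. The function $x\mapsto h(x;\pi_u)-h(x;\pi_0)$ is real analytic. By the density statement in Step 2 it is not identically zero, so it is nonzero almost everywhere. \qed

\subsection{Attracting Cycles: Proof of Theorem~\ref{thm:stable}}

Most units will travel along a stable orbit of $-A\alpha$. One training input will keep them together, and small reservoirs of other units will keep the training outputs fixed. We use the identity
\begin{equation}\label{eq:G}
\alpha^Te_k=\tfrac12\tr(A\,\partial_kG),\qquad G:=\sum_ap_a\nabla f_a\nabla f_a^T .
\end{equation}

\paragraph{Step 1: prescribing the drift.}
Take a closed ball $B\subset U$ on which $\nabla^3\psi\neq0$. On $B$, the matrix $H$ is not a scalar function times a fixed matrix. Otherwise the symmetry of $\partial_kH_{ij}$ and $d\ge2$ would force the scalar to be constant. Choose a smooth embedded closed curve $\gamma$ inside $B$ through two points where the values of $A$ are not proportional. Parametrize it so that $\gamma'^TH\gamma'=1$. Choose smooth nonconstant periodic functions $g>0$ and $F$, with $F'$ supported in $\{g'<0\}$. By Lemma~\ref{lem:curve}(i) there is a smooth $f_1$ with $f_1\circ\gamma=F$ and $\nabla f_1=F'H\gamma'$ along $\gamma$.

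There is a smooth symmetric matrix field $Y$ along $\gamma$ with
\[
\tr(AY)=-2g,\qquad \oint Y\,dz=0 .
\]
To see this, start from $-2gI/\tr A$. It suffices to show that the integrals of fields with $\tr(AY)=0$ fill the space of symmetric matrices. Let $Q$ be orthogonal to all these integrals. Testing with $Y=Q-A\tr(AQ)/\tr(A^2)$ shows that $Q$ is a multiple of $A$ at every point of $\gamma$. Hence $Q=0$.

Applying Lemma~\ref{lem:curve}(i) to each entry gives a symmetric field $G$ with $\partial_kG=(H\gamma')_kY$ along $\gamma$. Define $\alpha$ by the first formula in \eqref{eq:G}, and put $X=-A\alpha$. Then $X=g\gamma'$ on $\gamma$. Adding $MD_\gamma I$ to $G$ adds $-\frac M2(\tr A)A\nabla D_\gamma$ to $X$, so we may assume that $\gamma$ is a stable orbit of $X$. Adding a constant multiple of $I$ leaves $X$ unchanged, so we may also assume that $G-\frac12\nabla f_1\nabla f_1^T\succ0$ near $B$.

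By Nash's theorem \cite{Nash}, a smooth Riemannian metric defined near a closed ball is induced on the ball by a smooth map into a Euclidean space. After rescaling its components, we obtain $f_2,\dots,f_m$ such that the second formula in \eqref{eq:G} holds on $B$, with $p_1=\frac12$ and $p_2=\dots=p_m$.

\paragraph{Step 2: the reservoirs.}
Choose closed balls $B_1,\dots,B_m\subset U$, disjoint from each other and from $B$. On $B_a$ set $f_a(\theta)=M_a\,e_1^T\theta$ and $f_b=0$ for $b\neq a$. The slopes $M_a$ will be large. Let $f_*$ be a smooth function with values in $[0,1]$, supported in $B$, equal to $1$ near one point of $\gamma$ and to $0$ near another. Cutoffs give a smooth compactly supported $\sigma$ that restricts to $f_1,\dots,f_m,f_*$ at distinct inputs $x_1,\dots,x_m,x_*$. Let $\rho^\sharp$ have mass $1-\epsilon$ at $\gamma(0)$ and mass $\epsilon/m$ at the center of each $B_a$. Set $y=\ip{\rho^\sharp}{f}$.

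Consider a solution of \eqref{eq:slow} with $r=0$ that starts near $\rho^\sharp$. Write $\pi^B$ for its restriction to $B$. Since $\alpha=0$ on $B_a$, the mirror variables $\nabla\psi(\theta)$ of all units in $B_a$ are translated by a common vector $c_ae_1$. Their contribution to $\ip{\pi}{f_a}$ has derivative $M_a\int_{B_a}A_{11}\,d\pi\asymp M_a$ with respect to $c_a$. The constraint $\ip{\pi}{f_a}=y_a$ thus determines $c_a$ as a smooth function of $\ip{\pi^B}{f_a}$. Its variation and derivative are $O(1/M_a)$. So the reservoirs stay inside their balls as long as the other units stay in $B$. Moreover,
\begin{equation}\label{eq:reduced}
K(\pi)=K(\pi^B)+\diag(k_a),\qquad \lambda(\pi)=-K(\pi)^{-1}\ip{\pi^B}{JX},
\end{equation}
where $k_a=M_a^2\int_{B_a}A_{11}\,d\pi$. This is a smooth function of $\ip{\pi^B}{f_a}$, with $k_a\asymp M_a^2$ and $(\log k_a)'=O(1/M_a)$. In particular, $K$ is uniformly positive definite.

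\paragraph{Step 3: linear stability.}
First take the reservoirs of $\rho^\sharp$. If $\pi^B$ is one atom at $\theta$, then \eqref{eq:reduced} defines a smooth function $\hat\lambda(\theta)$. The atom, and an infinitesimal displacement $\vartheta$ of one unit from it, obey
\begin{equation}\label{eq:cluster}
\dot\theta=X(\theta)+(AJ^T)(\theta)\hat\lambda(\theta),\qquad
\dot\vartheta=D_\theta\big(X+AJ^T\lambda\big)[\vartheta]\Big|_{\lambda=\hat\lambda(\theta)} .
\end{equation}
Let $M_2,\dots,M_m\to\infty$. Then, in $C^1(B)$, we have $\hat\lambda_a\to0$ for $a\ge2$ and
\[
\hat\lambda_1\to-\frac{\mu\,\nabla f_1^TX}{1+\mu\,\nabla f_1^TA\nabla f_1},\qquad \mu=\frac{1-\epsilon}{k_1}.
\]
For every $\lambda_1$, the field $X+\lambda_1A\nabla f_1$ is tangent to $\gamma$, where it reads $\dot z=g+\lambda_1F'$. In the limiting system the atom therefore travels around $\gamma$, with
\[
\dot z=\frac{g}{1+\mu F'^2},\qquad \hat\lambda_1=-\mu F'\dot z .
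\]
The second equation of \eqref{eq:cluster} preserves the tangent line of $\gamma$. Since $\oint g'/g\,dz=0$, the logarithm of its tangential multiplier is
\[
\oint\frac{g'+\hat\lambda_1F''}{\dot z}\,dz=\oint\mu\Big(\frac{g'}{g}F'^2-F'F''\Big)dz
=\bar\mu\Big(\oint\frac{g'}{g}F'^2\,dz+O(1/M_1)\Big),
\]
where $\bar\mu>0$ is the value of $\mu$ at $\gamma(0)$. By the choice of $F$, this is negative for large $M_1$.

For large $M_1$, the function $\hat\lambda_1$ is also $C^1$-small. The transverse multipliers of both equations are then close to those of $X$, so they lie in the open unit disc. Fix such an $M_1$, and then fix $M_2,\dots,M_m$ large. By persistence, the first equation of \eqref{eq:cluster} has a stable orbit $\hat\gamma$ close to $\gamma$, along which all $d$ multipliers of the second equation lie in the open unit disc. Replacing the reservoirs by $\mathcal W_\infty$-close ones changes the functions $k_a$ little in $C^1$. These conclusions therefore remain true, with uniform constants.

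\paragraph{Step 4: nonlinear stability.}
If $\rho_0$ is close to $\rho^\sharp$, then so is $\pi_0$, by Remark~\ref{rem:reg}. Let $\theta(u)$ be one characteristic in $B$, and let $\Delta(u)$ be the diameter of the support of $\pi_u^B$. By \eqref{eq:reduced}, $\lambda(\pi_u)=\hat\lambda(\theta(u))+O(\Delta)$. Hence $\theta(u)$ satisfies the first equation of \eqref{eq:cluster} up to $O(\Delta)$. The difference $\vartheta$ of any two characteristics in $B$ satisfies the second up to $O(\Delta|\vartheta|)$.

Fix a section transverse to $\hat\gamma$. Fix also a number of turns after which the linearized return map and the monodromy of the second equation both have norm at most $\frac14$. Suppose that $\theta$ starts on the section at distance $b$ from the orbit, with $b+\Delta$ small. After these turns the new values satisfy
\[
b^+\le\tfrac12b+C\Delta,\qquad \Delta^+\le\tfrac12\Delta .
\]
For small enough initial values, both quantities stay small and decay geometrically. The solution therefore exists and is regular for all time. Its part in $B$ eventually passes, in every turn, wholly through the regions where $f_*=1$ and where $f_*=0$. This gives the stated limits. \qed

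\section{Proof of the Limit Theorem}\label{sec:proof}

We prove Theorem~\ref{thm:limit} for the update \eqref{eq:kappa}, with $\alpha_\kappa$ in place of $\alpha$ in the slow equation. SMD is the case $\kappa=0$. Fix a small $\epsilon>0$ and put
\[
\delta=n^{-1/2+\epsilon},\qquad L=(\log n)^2,\qquad \delta_0=\delta/L^2,\qquad k_0=\lceil L/\eta\rceil .
\]
We obtain the error $O(n^{-1/2+3\epsilon})$, which suffices. Each use of the Hoeffding or Azuma inequality below fails with probability smaller than any power of $1/n$. We may therefore take union bounds over units and over pairs of steps.

\paragraph{The mirror domain.}
Let $W=(\nabla\psi(\theta_i))_{i\le n}$, with the norm $\|W\|=\max_i|W_i|$. Regard $r$ and $K$ as functions of $W$, through the empirical measure. Define the vector fields
\[
b_a(W)=(\nabla f_a(\theta_i))_{i\le n},\qquad Z_a=\sum_j(K^{-1})_{ja}\,b_j .
\]
The chain rule gives
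\begin{equation}\label{eq:ids}
Dr[b_a]=Ke_a,\qquad Dr[Z_a]=e_a,\qquad \sum_ap_aDb_a[b_a]=(\alpha(\theta_i))_{i\le n}.
\end{equation}

We compare $W^k$ with $\bar W^k=(\nabla\psi(\Phi_{t_k}(\theta_i^0)))_i$ for $k\le k_0$, and with $\tilde W^k=(\nabla\psi(\Psi_{u_k}(\theta_i^0)))_i$ for $k\ge k_0$. These reference configurations have i.i.d.\ coordinates. By Hoeffding's inequality, their empirical averages of $f$, $JAJ^T$ and $JA\alpha_\kappa$ are all within $\delta_0$ of the means.

Since $\nabla\psi$ is monotone and $H$ is bounded below near the characteristics, balls of a small fixed radius $2c_1$ around the reference configurations correspond to parameters in the neighborhood of Definition~\ref{def:reg}. On these balls $K$ is uniformly positive definite. All maps above are built from coordinatewise maps, averages and $K^{-1}$, so their derivatives of each order are bounded there uniformly in $n$. We stop the process when its distance from the reference first exceeds $c_1$. The estimates below hold up to and including that step, and show that it does not occur.

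Let $\Delta$ denote the increment over one step, and $\E_k$ the expectation given the past. With $V=\zeta A\nabla f_a$, Taylor expansion of \eqref{eq:kappa} gives $\Delta\theta_i=V-\frac{1-\kappa}2A\nabla^3\psi[V,V]+O(\eta^3)$. Hence
\begin{equation}\label{eq:step}
\Delta W=\zeta b_a+R,\qquad \Delta r=\zeta Ke_a+O(\eta^2),
\end{equation}
where $R=O(\eta^2)$ and
\[
\E_kR=\tfrac12s^2\eta^2\kappa\,(\chi(\theta_i))_i+O(\eta^2|r|^2+\eta^3).
\]
For SMD, $R=0$.

\paragraph{The first $k_0$ steps.}
Write $K^k=K(W^k)$, and put
\[
z^k=r(W^k)-r(\rho_{t_k}),\qquad E_k=\max_{j\le k}\|W^j-\bar W^j\| .
\]
The increments in \eqref{eq:step} are $O(\eta)$. Up to step $k_0$ their martingale parts sum to $O(\delta_0)$, by Azuma's inequality. The second order terms sum to $O(L\eta)=O(\delta_0)$. Since $|r(\rho_t)|\le Ce^{-ct}$, subtracting the two dynamics gives
\begin{align}
E_k&\le C\delta_0+C\eta\sum_{j<k}\big(|z^j|+e^{-ct_j}E_j\big),\label{eq:E}\\
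z^{k+1}&=(I-\eta K^kP)z^k-\eta\big(K^k-K(\rho_{t_k})\big)Pr(\rho_{t_k})+\Xi^{k+1}-\Xi^k,\notag
\end{align}
with $\Xi^0=0$ and $|\Xi^k|\le C\delta_0$. The matrix $I-\eta K^kP$ contracts $|\cdot|_P$ by a factor $1-c\eta$. Therefore
\[
|z^{k+1}-\Xi^{k+1}|_P\le(1-c\eta)|z^k-\Xi^k|_P+C\eta\big(\delta_0+e^{-ct_k}E_k\big).
\]
Summing yields $\eta\sum_{j<k}|z^j|\le CL\delta_0+C\eta\sum_{j<k}e^{-ct_j}E_j$. Insert this in \eqref{eq:E}. Since $\eta\sum_je^{-ct_j}\le C$, Gronwall's inequality gives $E_{k_0}\le CL\delta_0=o(\delta)$. As $\Phi_{t_{k_0}}-\Phi_\infty=O(e^{-cL})$ and $u_{k_0}=O(L\eta)$, we also have
\[
|r(W^{k_0})|=o(\delta),\qquad \|W^{k_0}-\tilde W^{k_0}\|=o(\delta).
\]

\paragraph{The residual stays small.}
After $k_0$, stop also when $\mathcal E=|r|_P^2$ first exceeds $\delta^2$. Before stopping, \eqref{eq:step} gives
\[
\E_k\Delta\mathcal E\le-c\eta\mathcal E+C\eta^2,\qquad |\Delta\mathcal E|\le C\eta\delta .
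\]
To exceed $\delta^2$, the process $\mathcal E$ must rise by $\delta^2/2$ over some stretch of $l$ steps during which it is at least $\delta^2/4$. On this stretch the drift is at most $-c\eta\delta^2$ per step, since $\eta=o(\delta^2)$. For a given stretch, Azuma's inequality bounds the probability by
\[
\exp\Big(-\frac{(\delta^2/2+c\eta\delta^2l)^2}{Cl\eta^2\delta^2}\Big)\le\exp(-c'\delta^2/\eta).
\]
We may thus assume that $|r|_P\le\delta$ from $k_0$ on.

\paragraph{Removing the fast motion.}
Define
\[
\Pi(W)=W-\sum_ar_aZ_a,\qquad \mathcal PV=V-\sum_aDr_a[V]Z_a,\qquad
\mathcal M(\Sigma)=\sum_{a,j}\Sigma_{aj}\,p_j\,DZ_a[b_j],
\]
where $\Sigma$ is an $m\times m$ matrix. By \eqref{eq:ids} we have $\mathcal Pb_j=0$, and
\begin{align*}
D\Pi[V]&=\mathcal PV-\sum_ar_aDZ_a[V],\\
D^2\Pi[b_j,b_j]&=-\sum_aD^2r_a[b_j,b_j]Z_a-2\sum_aK_{aj}DZ_a[b_j]+O(\delta).
\end{align*}
Differentiating the identity $b_j=\sum_aDr_a[b_j]Z_a$ along $b_j$ gives
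\[
\mathcal PDb_j[b_j]=\sum_aD^2r_a[b_j,b_j]Z_a+\sum_aK_{aj}DZ_a[b_j].
\]
It follows that $\sum_jp_jD^2\Pi[b_j,b_j]=-\mathcal P(\alpha(\theta_i))_i-\mathcal M(K)+O(\delta)$. Given the input $x_j$, the variable $\zeta$ has mean $-\eta r_j$ and second moment $\eta^2(s^2+r_j^2)$. Taylor expansion with \eqref{eq:step} now gives $\Delta\Pi=O(\eta\delta)$ and
\begin{equation}\label{eq:Pi}
\E_k\Delta\Pi=\tfrac12s^2\eta^2\mathcal F(W)+\eta\,\mathcal M\big(rr^T-\tfrac12s^2\eta K\big)+O(\eta^2\delta).
\end{equation}
Here $\mathcal F(W)=-\mathcal P(\alpha_\kappa(\theta_i))_i=(w(\theta_i,\hat\rho))_i$ is the desired slow velocity.

\paragraph{A corrector.}
To remove the middle term of \eqref{eq:Pi}, let $\mathcal L(\Sigma)=KP\Sigma+\Sigma PK$. The matrix $KP$ is similar to $P^{1/2}KP^{1/2}$, so $\mathcal L$ has a uniformly bounded inverse. By \eqref{eq:step} and the identity $\mathcal L(K)=2KPK$,
\[
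\E_k\Delta(rr^T)=-\eta\,\mathcal L\big(rr^T-\tfrac12s^2\eta K\big)+O(\eta^2\delta).
\]
Put $\mathcal N=\mathcal M\circ\mathcal L^{-1}$, which is a smooth function of $W$, and let $\tilde\Pi=\Pi+\mathcal N(rr^T)$. We have $\Delta\mathcal N=O(\eta)$, $\E_k\Delta\mathcal N=O(\eta\delta)$ and $\Delta(rr^T)=O(\eta\delta)$. The product rule, \eqref{eq:Pi} and $\eta\le\delta^2$ give
\[
\E_k\Delta\tilde\Pi=\tfrac12s^2\eta^2\mathcal F(W)+O(\eta\delta^3),\qquad \Delta\tilde\Pi=O(\eta\delta),\qquad \tilde\Pi-W=O(\delta).
\]
There are $O(\eta^{-2})$ steps. The drift errors sum to $O(\delta^3/\eta)$, and by Azuma's inequality the martingale part stays $O(\delta\log n)$ in every coordinate. Hence
\[
W^k=W^{k_0}+\tfrac12s^2\eta^2\sum_{k_0\le j<k}\mathcal F(W^j)+O(n^{-1/2+3\epsilon}).
\]
The reference $\tilde W^k$ satisfies the same relation, by the equation for $\Psi_u$ and the Hoeffding bounds. Since $\mathcal F$ is Lipschitz uniformly in $n$, Gronwall's inequality gives $\|W^k-\tilde W^k\|=O(n^{-1/2+3\epsilon})$.

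It remains to combine the two ranges. For $k\le k_0$ we have $\Psi_{u_k}-\Psi_0=O(L\eta)$, and for $k\ge k_0$ we have $\Phi_{t_k}-\Psi_0=O(e^{-cL})$. The inverse of $\nabla\psi$ is Lipschitz on the balls considered, so the estimates pass to the parameters $\theta_i^k$. \qed

\section{Conclusion}\label{sec:conc}

For regular problems with label noise, the mean-field equation of SMD holds for $o(n^2)$ updates, and in general no longer. The equation that follows it is a gradient flow for all models exactly when the potential is quadratic or the units have one parameter. For every other smooth potential it can be periodic, and a half step of natural gradient descent repairs this. It would be interesting to know whether the cycles of error function networks can attract a Gaussian initialization. Another open question is the slow limit for continuous input distributions, where the tangent kernel has no spectral gap.

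\end{document}
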